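# Sparse Neighborhood Graphs of Random Points in a Ball Have Maximum Out-Degree $O(\sqrt n)$ in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Sparse Neighborhood Graph (SNG) underlies most graph indexes for approximate nearest neighbor search. Ma et al. bound its maximum out-degree on $n$ random points by $O(n^{2/3+\epsilon})$, with a constant that depends on the dimension $d$. Packing arguments do better for fixed $d$, but give nothing once $d$ is a moderate multiple of $\log n$. For points drawn from a density on the ball that is bounded above and below, we prove that the maximum out-degree under the standard pruning rule is $O(\sqrt n)$ with high probability, with a constant independent of $d$. This order is attained exactly when $d=\Omega(\log^{5/3}n)$. We also give a formula for the maximum out-degree that is accurate to polylogarithmic factors for $d=\Omega(\log n)$, and to constant factors for slightly larger $d$. For the relaxed pruning rule of DiskANN, we find the exact exponent when $d\gg\log n$ and the exact order when $d$ is fixed.

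## 1 Introduction

Nearest neighbor search asks for the points of a dataset $P\subset\mathbb R^d$ that are closest to a query. Widely used approximate methods build a proximity graph on $P$ and walk on it greedily. The out-degrees of the graph determine the size of the index and the cost of each step.

The Sparse Neighborhood Graph of Arya and Mount [1] supplies the edge selection rule of HNSW [14] and NSG [6]. DiskANN [17] relaxes this rule by a parameter $\alpha\ge1$, and $\alpha=1$ is the original graph. The main theorem of Ma et al. [13] bounds the maximum out-degree $\Delta$ by $O(n^{2/3+\epsilon})$ for uniform points in a ball, and for densities bounded above and below.

All of the known upper bounds below deteriorate with the dimension. The argument of [13] uses a lower bound on the pruning probability that is exponentially small in $d$. For $\alpha=1$, the degree is at most the kissing number [1, 6, 21]. That number is at least $(4/3)^{d/2}$ for large $d$ [19], so it exceeds $n$ when $d\ge7\log n$. The bound of Indyk and Xu [8] for general $\alpha$ is also exponential in the dimension. Yet $d$ is often far larger than $\log n$: the million-point datasets in [13] have $128\le d\le960$.

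This paper proves bounds that are uniform in $d$. Its contributions are the following.

- **An optimal dimension-free bound.** For $\alpha=1$ and any $d=d(n)$, we have $\Delta=O(\sqrt n)$ with high probability. The order $\sqrt n$ is attained if and only if $d=\Omega(\log^{5/3}n)$ (Theorem 1).
- **The degree as a function of the dimension.** An explicit function $D(n,d)$ gives $\Delta$ up to a factor $n^{o(1)}$ for all $d$. The error is polylogarithmic for $d=\Omega(\log n)$ and constant for $d\ge\log n\,(\log\log n)^2$ (Theorem 1).
- **Relaxed pruning.** For $d\gg\log n$, the exponent of $\Delta$ rises from $1/2$ to $1$ as $\alpha-1$ crosses a window of width $\Theta(\sqrt{\log n/d})$. We compute the exponent throughout this window (Theorem 2). For fixed $d$, which is the setting of [13], we find the almost sure order of every degree, uniformly in $\alpha$ (Theorem 3).

Section 2 defines the model, and Section 3 develops two probabilistic tools. Section 4 derives the main bound. Section 5 treats relaxed pruning, and Section 6 draws consequences for truncation. Sections 7 and 8 discuss earlier work and the cases that remain open. The two longer proofs are given in full in Appendix B.

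## 2 Random Datasets and Sparse Neighborhood Graphs

### 2.1 Problem Formulation

Let $B(c,t)$ be the closed ball with center $c$ and radius $t$. Let $\mathbb B$ be the unit ball of $\mathbb R^d$, and let $\lambda$ be Lebesgue measure scaled so that $\lambda(\mathbb B)=1$.

The dataset $P$ consists of $n$ independent samples from a probability measure $\mu$ on $\mathbb B$ whose density with respect to $\lambda$ lies in $[1/\Lambda,\Lambda]$. The constant $\Lambda\ge1$ is fixed, while $d$, $\alpha$ and $\mu$ may depend on $n$.

Logarithms are natural, and "w.h.p." means with probability tending to $1$. We write $X\asymp_{\mathbb P}Y$ if, for every $\epsilon>0$, there is a $C$ such that $\Pr(Y/C\le X\le CY)\ge1-\epsilon$ for all large $n$. Positive constants $c,C$ may change from line to line.

| Symbol | Description |
|---|---|
| $\Delta$ | maximum out-degree |
| $\omega$ | $\sqrt{\log n/d}$ |
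| $\beta$ | $1-\alpha^{-2}$ |
| $r_0$ | $n^{-1/d}=e^{-\omega^2}$ |
| $r_\pm$ | $(\log n)^{\pm1/d}\,r_0$ |
| $r_{\min}$ | smallest norm of a point of $P$ |

For $K\ge1$,
$$\Pr\big(nr_{\min}^d\notin[1/K,K]\big)\le\Lambda/K+e^{-K/\Lambda}.\tag{1}$$
In particular, $r_-\le r_{\min}\le r_+$ w.h.p.

### 2.2 Sparse Neighborhood Graph Construction

We study the untruncated SNG, in which every other data point is a candidate neighbor of $p$. The *lune* of a candidate $x$ is
$$L(x)=\{z\in\mathbb B:\ \|z-p\|<\|x-p\|,\ \ \alpha\|z-x\|\le\|x-p\|\}.$$
Candidates are scanned by increasing distance from $p$. Ties have probability zero. A candidate $x$ is *selected* if and only if $L(x)$ contains no selected point. The out-degree $\deg p$ is the number of selected candidates, and $\Delta=\max_p\deg p$.

## 3 Probabilistic Framework Setup

Throughout this section $p$ is fixed. A candidate with an empty lune is always selected, and this gives our lower bounds.

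**Lemma 1 (Empty Lunes).** *Let the candidates be $n-1$ independent samples from $\mu$. Suppose $n\mu(L(y))\le\epsilon$ for all $y$ in a set $Y\subset\mathbb B$. Then, with probability at least $1-8\epsilon-e^{-n\mu(Y)/16}$, at least $n\mu(Y)/8$ candidates have empty lunes.*

*Proof.* By the Chernoff bound, $Y$ contains at least $n\mu(Y)/4$ candidates, except with probability $e^{-n\mu(Y)/16}$. The expected number of candidates in $Y$ with a nonempty lune is at most $\epsilon n\mu(Y)$. Apply Markov's inequality. ∎

Upper bounds are harder, because only *selected* points prune. A lune may contain many points, all of them pruned earlier. The next lemma shows that this is very unlikely if the lune contains a set $W$ whose own points have small lunes, and no single point can prune much of $W$.

**Lemma 2 (Shielding).** *Let $W,Z\subset\mathbb B$ be measurable with $\mu(W)>0$, and let $\chi>0$. Suppose that*

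*(a) $n\mu(L(y))\le1/8$ for all $y\in W$;*

*(b) $\mu\{y\in W:z\in L(y)\}\le\chi\,\mu(W)$ for all $z\in\mathbb B\setminus Z$.*

*Let the candidates be $N\in[n/2,n]$ independent samples from $\mu$, together with any fixed points that are farther from $p$ than every point of $W$. Then*
$$\Pr(\text{no sample in }W\cup Z\text{ is selected})\le e^{-1/(4\chi)}+e^{-n\mu(W)/4}.$$

*Proof.* Put $\phi(z)=\mu\{y\in W:z\in L(y)\}/\mu(W)$ for $z\notin W\cup Z$, and $\phi(z)=0$ otherwise. Let $\Phi$ be the sum of $\phi$ over the samples. We have $0\le\phi\le\chi$ by (b), and $\mathbb E\Phi\le1/8$ by (a) and Fubini's theorem. Hence $\mathbb Ee^{\Phi/\chi}\le e^{(e-1)/(8\chi)}$, so $\Pr(\Phi\ge1/2)\le e^{-1/(4\chi)}$.

Let $U$ be the set of $y\in W$ whose lune contains no sample from outside $W\cup Z$. Then $\mu(U)\ge(1-\Phi)\mu(W)$. If a sample $y$ lies in $U$, then either $y$ is selected or $L(y)$ contains a selected point. In the second case that point is a sample in $W\cup Z$. It therefore suffices to find a sample in $U$.

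Condition on which samples lie in $W$ and on the positions of all the others. This determines $U$ and $\Phi$. The $N_W$ samples in $W$ remain independent with law $\mu(\cdot\mid W)$. If $\Phi<1/2$, they all miss $U$ with probability at most $2^{-N_W}$. Finally, $\mathbb E2^{-N_W}=(1-\mu(W)/2)^N\le e^{-n\mu(W)/4}$. ∎

## 4 Degree Bounds of SNG

**Preview.** The goal of this section is Theorem 1 in Section 4.4: for $\alpha=1$, the maximum out-degree follows an explicit profile $D(n,d)<\sqrt n$. Pruning has two phases. Most candidates are selected while their lunes have measure well below $1/n$. Soon afterwards, the points selected in the first phase prune everything else. Lemma 3 describes the profile, and Lemmas 4 and 5 prove that the degree follows it.

### 4.1 The Degree Profile

For $r,h\in(0,1]$, define
$$a=\big(r-\sqrt{1-h^2}\big)_+,\qquad s=\sqrt{h^2+a^2},\qquad \tau=\frac{h^2-a^2}{2h^2},\qquad \ell(r,h)=h\sqrt{1-\tau^2}.\tag{2}$$
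Informally, if $\|p\|=r$, then about $nh^d$ candidates lie within distance $s$ of $p$, and most of their lunes have volume about $\ell^d$.

Since $a\le h^2$, we have $(1-h^2)/2\le\tau\le1/2$. As a function of $h$, $a$ is convex and vanishes at $0$. It follows that $a/h$, and hence $\ell/h$, is nondecreasing in both $r$ and $h$. Also $\ell(r,1)^2=1-(1-r^2)^2/4\ge r^2$. So there is a unique $h_0$ with $\ell(r_0,h_0)=r_0$.

**Definition 1 (Degree Profile).** $D=D(n,d)=nh_0^d$.

For high dimensions and general $\alpha$, we use the function
$$\tau_r(\rho)=1-\frac{(1-\beta)(1+r^2-2r\rho)}{2(1-\rho^2)}.$$
It equals the $\tau$ of (2) when $\beta=0$ and $\rho=\sqrt{1-h^2}\le r$. For small $\omega$, with $\rho,\beta=O(\omega)$ and $1-r=O(\omega^2)$,
$$\tau_r(\rho)=\rho+\beta+O(\omega^2),\qquad\partial_\rho\tau_r=1+O(\omega),\qquad\partial_r\tau_r=-1+O(\omega).\tag{3}$$

**Lemma 3 (Shape of the Profile).**

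1. *Always $1\le D\le(4/3)^{d/2}$, and $D=(4/3)^{d/2}$ if $d\le2\log n/\log(7/3)$.*
2. *The ratio $\log D/\log n$ is a continuous function of $\omega$, and it is strictly less than $1/2$.*
3. *For small $\omega$, $D=\sqrt n\,\exp\big(-(\tfrac14+O(\omega))\,\omega^3\log n\big)$.*

*Proof.* Let $\tau_0$ be the value of $\tau$ at $(r_0,h_0)$, so that $D=(1-\tau_0^2)^{-d/2}$.

Part 1. The bounds follow from $0\le\tau_0\le1/2$. If $r_0^2\le3/7$, then $h^2=\frac43r_0^2$ gives $a=0$, $\tau=1/2$ and $\ell=r_0$.

Part 2. The ratio equals $1-\log h_0/\log r_0$, which is continuous in $r_0$. We must show that $h_0<\sqrt{r_0}$. Put $\rho_1=\sqrt{1-r_0}$. By monotonicity of $\ell$, it suffices to show that $\tau<\rho_1$ at $(r,h)=(r_0,\sqrt{r_0})$. This is clear if $\rho_1>1/2$. Otherwise $a=1-\rho_1^2-\rho_1$, and substitution gives
$$\tau=\rho_1-\frac{\rho_1^4}{2(1-\rho_1^2)}.\tag{4}$$

Part 3. Put $\rho_0=\sqrt{1-h_0^2}$. Then $(1-\rho_0^2)(1-\tau_0^2)=(1-\rho_1^2)^2$. So $\rho_0,\tau_0=O(\omega)$, and $\rho_1=\omega+O(\omega^3)$ lies between them. By (3) with $\beta=0$, and by (4),
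$$\tau_0-\rho_0=-\frac{\rho_1^4}{2(1-\rho_1^2)}+O(\omega)|\tau_0-\rho_0|.$$
Thus $\tau_0-\rho_0=-(\frac12+O(\omega))\omega^4$. Insert this in $D^2/n=\big((1-\rho_0^2)/(1-\tau_0^2)\big)^{d/2}$ and use $d\omega^2=\log n$. ∎

### 4.2 Logarithmic Dimension

**Lemma 4 (Logarithmic Dimension).** *Let $\alpha=1$ and $c_0\log n\le d\le C_0\log n$ for fixed $c_0,C_0>0$. There is a constant $C$ such that w.h.p.*
$$D(\log n)^{-C}\le\Delta\le D(\log n)^C.$$

The proof is in Appendix B.1. It constructs a set $W$ as in Lemma 2 inside the lune of every distant candidate $x$. A convexity argument shows that a data point able to prune much of $W$ would prune $x$ itself.

### 4.3 High-Dimensional Settings

Here we allow $\alpha>1$. Fix $\kappa_0\in[0,\sqrt2)$, and assume
$$\omega\le\omega_0,\qquad\kappa:=\beta/\omega\le\kappa_0,\tag{5}$$
where $\omega_0=\omega_0(\kappa_0,\Lambda)$ is small. Let $n$ be large, and put
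$$H(t)=(1-t^2)^{d/2}/\sqrt{\log n}.$$

For $r\in[r_-,1]$, the function $\tau_r$ is nonnegative and increasing on $[0,2\omega]$. By (3), there is a unique $\rho$ in this interval such that, with $\tau=\tau_r(\rho)$,
$$(1-\rho^2)(1-\tau^2)=r_+^2,\qquad\text{equivalently}\qquad nH(\rho)H(\tau)=1.\tag{6}$$
Define
$$D_r=nH(\rho)=1/H(\tau).$$
Solving (6) with the help of (3) gives
$$\frac\rho\omega=\frac{\sqrt{4-\kappa^2}-\kappa}2+O(\omega)+o(1),\qquad\frac\tau\omega=\frac{\sqrt{4-\kappa^2}+\kappa}2+O(\omega)+o(1).\tag{7}$$
Hence $b\omega\le\rho\le1.1\omega$ for some $b=b(\kappa_0)\in(0,1/2)$. Also $0.9\omega\le\tau\le1.5\omega$, so $D_r\ge n^{0.4}$. Implicit differentiation of (6) gives $0\le\partial_r\rho\le C$, and therefore
$$-C\omega d\le\partial_r\log D_r\le0.\tag{8}$$

**Lemma 5 (High Dimension).** *Under (5), we have $\Delta\asymp_{\mathbb P}D_{r_0}$. Moreover, $\Delta\le CD_{r_-}$ w.h.p., where $C$ depends only on $\kappa_0$ and $\Lambda$.*

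The proof is in Appendix B.2. It applies Lemma 2 to about $2\log n$ candidates at once, which avoids losing a logarithmic factor.

### 4.4 Main Degree Bound

**Theorem 1.** *Let $\alpha=1$, and let $d=d(n)\ge1$ be arbitrary.*

1. *W.h.p. $\Delta\le C\sqrt n$, where $C$ depends only on $\Lambda$.*
2. *W.h.p. $\Delta=D\,n^{o(1)}$. If $d=\Omega(\log n)$, then w.h.p. $\Delta=D(\log n)^{O(1)}$. If $d\ge\log n\,(\log\log n)^2$, then $\Delta\asymp_{\mathbb P}D$.*
3. *$\Delta\asymp_{\mathbb P}\sqrt n$ if and only if $d=\Omega(\log^{5/3}n)$.*

*Proof.* Take $\kappa_0=0$ in (5). By passing to subsequences, we may treat three ranges separately.

**Case 1: $d\le\frac13\log n$.** Two selected points subtend an angle greater than $60^\circ$ at $p$ [1]. A volume comparison gives $\Delta\le3^d\le n^{0.37}$.

**Case 2: $\frac13\log n\le d\le\omega_0^{-2}\log n$.** By Lemma 3(2) and compactness, $D\le n^{1/2-c}$. Lemma 4 gives $\Delta=o(\sqrt n)$ w.h.p.

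**Case 3: $\omega\le\omega_0$.** Let
$$G(\rho)=\frac d2\log\frac{1-\rho^2}{1-\tau_{r_0}(\rho)^2}.$$
Both $\log(D_{r_0}^2/n)$ and $\log(D^2/n)$ are values of $G$. They are taken where $(1-\rho^2)(1-\tau_{r_0}(\rho)^2)$ equals $r_+^2$ and $r_0^2$, respectively. Between these two points the product has derivative $-\Theta(\omega)$, so the points differ by $O(\log\log n/(\omega d))$. Since $\beta=0$, (3) gives $G'=O(\omega^2d)$. Together with (8), this shows
$$D_{r_0}=De^{O(\omega\log\log n)},\qquad D_{r_-}=De^{O(\omega\log\log n)}.\tag{9}$$
By Lemmas 5 and 3(3), w.h.p.
$$\Delta\le C\sqrt n\,\exp\big(C\omega\log\log n-\tfrac15\omega^3\log n\big)\le2C\sqrt n\,\exp\big(-\tfrac1{10}\omega^3\log n\big).\tag{10}$$
The last step holds because $\sup_{\omega>0}\big(C\omega\log\log n-\frac1{10}\omega^3\log n\big)=o(1)$.

The three cases prove Part 1.

For Part 2, if $d=o(\log n)$, then both $\Delta$ and $D$ lie in $[1,3^d]$, and $3^d=n^{o(1)}$. The remaining assertions follow from Lemma 4, Lemma 5 and (9).

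For Part 3, note that $\omega^3\log n=(\log n)^{5/2}d^{-3/2}$. If this quantity is bounded, Part 2 and Lemma 3(3) give $\Delta\asymp_{\mathbb P}\sqrt n$. If it tends to infinity along a subsequence, then Cases 1 and 2 and (10) give $\Delta=o(\sqrt n)$ w.h.p. along that subsequence. ∎

## 5 Degree Bounds for Relaxed Pruning

In high dimension, a very small relaxation already changes the exponent.

**Theorem 2.** *Suppose $d/\log n\to\infty$ and $(1-\alpha^{-2})\sqrt{d/\log n}\to\kappa\in[0,\infty]$. Then, in probability,*
$$\frac{\log\Delta}{\log n}\longrightarrow\begin{cases}\frac12+\frac\kappa4\sqrt{4-\kappa^2},&\kappa<\sqrt2,\\[2pt]1,&\kappa\ge\sqrt2.\end{cases}$$

*Proof.* For $\kappa<\sqrt2$, Lemma 5 gives $\Delta\asymp_{\mathbb P}1/H(\tau)=n^{\tau^2/(2\omega^2)+o(1)}$. Now apply (7).

Let $\kappa\ge\sqrt2$. The lower bound in Lemma 5 counts candidates with empty lunes, and lunes shrink as $\alpha$ grows. So the lower bound for every $\kappa'<\sqrt2$ still applies. Let $\kappa'\uparrow\sqrt2$. ∎

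The next theorem covers the setting of [13]. For fixed $\alpha>1$, its upper bound $O(\log n)$ already follows from [8]. The theorem adds the matching lower bound and the exact dependence on $\alpha$.

**Theorem 3.** *Fix $d$, and let $1\le\alpha\le n^{1/(3d)}$. With probability $1$, for all large $n$, every vertex has out-degree*
$$\Theta\left(1+\frac{\alpha^{d-1}\log n}{\log\frac{\alpha}{\alpha-1}}\right).$$
*The quotient is read as $0$ when $\alpha=1$. The constants depend only on $d$ and $\Lambda$.*

*Proof.* Union bounds over pairs and over a net show that two events hold with probability $1-O(n^{-2})$:

- all pairwise distances exceed $n^{-4/d}$;
- every point of $\mathbb B$ is within $C(\log n/n)^{1/d}$ of $P$.

By the Borel–Cantelli lemma, we may assume both. Place $p$ at the origin.

*Upper bound.* Divide the sphere of directions into $O(\alpha^{d-1})$ cells of diameter at most $1/(2\alpha)$. Let $z,x$ be selected points whose directions lie in one cell, with $t=\|z\|/\|x\|<1$. If $t^2\ge1-1/\alpha$, then $1-t\le1/(\alpha(1+t))$, and
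$$\frac{\alpha^2\|x-z\|^2}{\|x\|^2}\le\alpha^2(1-t)^2+\frac t4\le\frac1{(1+t)^2}+\frac t4\le1.$$
This would put $z$ in $L(x)$. So consecutive selected norms in a cell have ratio greater than $\sqrt{\alpha/(\alpha-1)}$, and for $\alpha=1$ each cell holds at most one selected point. All norms lie in $[n^{-4/d},2]$, which gives the bound.

*Lower bound.* The degree is at least $1$, so let $\alpha>1$. The support contains a cone with apex $p$, half-angle $60^\circ$ and radius $1$. Let $Q$ be the part of this cone where $\|w\|\ge n^{-1/(2d)}$. Under the measure $dw/\|w\|^d$, the set $Q$ has mass $\Theta(\log n)$.

Each $w\in Q$ is within $\|w\|/(10\alpha)$ of a candidate $x$. Some selected $z$ equals $x$ or lies in $L(x)$. In both cases $\|x-z\|\le\|x\|/\alpha$ and $\|z\|\le\|x\|\le\frac\alpha{\alpha-1}\|z\|$. Hence the direction of $w$ is within $O(1/\alpha)$ of that of $z$. Also $\log\|w\|$ lies in an interval determined by $z$, of length $\log\frac\alpha{\alpha-1}+O(1/\alpha)=O(\log\frac\alpha{\alpha-1})$. Each selected point thus accounts for mass $O(\alpha^{1-d}\log\frac\alpha{\alpha-1})$, and the bound follows. ∎

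## 6 Consequences for the Truncation Parameter

Implementations stop pruning after $R$ selections, which leaves the graph unchanged exactly when $R\ge\Delta$. Ma et al. [13] use $R=n^{2/3}$ as a nearly untruncated reference value.

For $\alpha=1$ in our model, $R=C\sqrt n$ removes no edge w.h.p., whatever the dimension. Pruning then takes $O(n^{3/2})$ distance computations per vertex, compared with the bound $O(n^{5/3+\epsilon})$ in [13].

For $\alpha>1$, no value $R=n^{1-\epsilon}$ works in all dimensions. In the setting of Theorem 2, $R=n^{2/3}$ removes no edge w.h.p. if $\kappa<(2-\sqrt2)/\sqrt3\approx0.338$. It removes some edges w.h.p. if $\kappa$ is larger.

## 7 Related Work

**Degree bounds for pruned graphs.** The $60^\circ$ argument is due to Arya and Mount [1] and reappears in [6]. Zhu and Zhang [21] make its exponential dependence on $d$ explicit, and they observe a few vertices of very large degree in high-dimensional experiments. Indyk and Xu [8] prove the bound $O((4\alpha)^{\dim}\log\Psi)$, where $\dim$ is the doubling dimension and $\Psi$ is the aspect ratio. The upper bound in Theorem 3 combines their counting by scales with Yao's cones [20]. Lu and Tao [12] prove worst-case size lower bounds for related proximity graphs.

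Some assumption on the data is needed for Theorem 1. Khanna, Padaki and Waingarten [9] give Euclidean inputs on which the pruning rule keeps $\Omega(n^2)$ edges.

**Navigation in high dimension.** Diwan et al. [4] show that every dataset has a navigable graph of average degree $O(\sqrt{n\log n})$. They also show that average degree $n^{1/2-\epsilon}$ is necessary for certain random point sets. Their graph is not the SNG, and their upper bound does not control the maximum degree.

Faghfoor Maghrebi, Eslami and Dayan [5] analyze beam search on the SNG under local uniformity. They obtain power-law search cost when the intrinsic dimension is of order $\log n$, and large degrees play a part in their argument. Laarhoven [10] studies near-neighbor graphs on random spherical data. Lu [11] determines the degree needed on such data for greedy search to answer most external queries from every entry point.

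**Techniques.** Counting empty lunes by their volume is the classical method [3] for Toussaint's relative neighborhood graph [18], and Lemma 1 is an instance of it. Comparing greedy selection with the points that have no earlier conflict parallels Matérn's hard-core models [15]. The tendency of central points to become hubs is documented in [16], and in our model these points determine $D$. We use standard cap estimates [2] and Chernoff bounds [7]. No lemma of [13] is used.

## 8 Conclusions

For random points in a ball and $\alpha=1$, the maximum out-degree of the SNG is $O(\sqrt n)$ uniformly in the dimension. This is optimal, and its exponent is now known for every $d$.

Two ranges are not settled here. For $\alpha=1$ and $1\ll d\ll\log n$, we determine $\Delta$ only up to a factor $n^{o(1)}$. For a general fixed $\alpha>1$, we do not determine $\Delta$ when $d\to\infty$ with $d=O(\log n)$.

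## A Supplementary Lemma

Let $U$ be uniform on the unit sphere of $\mathbb R^k$. Its first coordinate has density $c_k(1-t^2)^{(k-3)/2}$ with $c_k\asymp\sqrt k$. By [2, Lemma 2.2],
$$\Pr(U_1\ge t)\le e^{-kt^2/2}\qquad(t\ge0).\tag{11}$$

**Lemma 6 (Caps).** *Fix $b\in(0,1)$. Let $k\in\{d-1,d\}$, let $\omega$ be small and let $n$ be large. With constants depending only on $b$,*

1. *$\Pr(U_1\ge t)\asymp H(t)$ for $b\omega/2\le t\le2\omega$;*
2. *$\Pr(U_1\ge t-g)\le CH(t)e^{4\omega dg}$ for $b\omega\le t\le2\omega$ and all $g\ge0$.*

*Proof.* The density is log-concave, and its logarithmic derivative is $-\Theta(\omega d)$ on $[b\omega/2,3\omega]$. So the tail is comparable to the density divided by $\omega d$. This gives Part 1, because $\omega\sqrt d=\sqrt{\log n}$.

For $g\le t/2$, Part 2 follows from Part 1, since $|(\log H)'|\le4\omega d$ on $[0,2\omega]$. For $g>t/2$, we have $H(t)e^{4\omega dg}\ge H(t)e^{dt^2}\ge1$. ∎

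## B Omitted Proofs

### B.1 Proof of Lemma 4

Constants depend on $c_0,C_0,\Lambda$, and $n$ is large. Put $\eta=(\log d)/d$. The numbers $r_0$ and $h_0\in[r_0,\sqrt{r_0}]$ stay in a compact subset of $(0,1)$. Hence $D\ge n^c$. Also $r_\pm=r_0+O(\eta)$.

**Step 1: the scale.** Condition on a vertex $p$ of norm $r\in[r_-,1]$. Choose $h$ so that
$$\ell:=\ell(r,h)=(1-2\eta)r_0,$$
and let $a,s,\tau$ be as in (2).

The ratio $\ell(r,h)/h$ is nondecreasing in both variables, and $\ell(\cdot,h_0)$ is Lipschitz. So $\ell(r,(1+C\eta)h_0)\ge(1+C\eta)\ell(r_-,h_0)\ge r_0$ for large $C$, and $h$ exists. The same comparison with $r_+$ bounds $h$ from below when $r\le r_+$. Thus
$$h\le h_0+O(\eta),\qquad\text{and}\qquad h=h_0+O(\eta)\ \text{ if }r\le r_+.\tag{12}$$
In particular $h\ge\ell\ge c$ and $\tau\ge(1-h^2)/2\ge c$. From (2),
$$s^2=2h^2(1-\tau),\qquad\ell^2=s^2(1+\tau)/2.$$

Translate $p$ to the origin, so that $\mathbb B=B(re,1)$ for a unit vector $e$. A point $y$ with $\|y\|=s$ lies in $\mathbb B$ if and only if
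$$\langle y,e\rangle\ge\bar a:=\frac{s^2+r^2-1}{2r}.$$
By (2), $a=\max(\bar a,0)$. So the set
$$\Gamma=\{ae+hu:\ u\perp e,\ \|u\|=1\}$$
lies in $\mathbb B$, and its points have norm $s$. The identity
$$\|y-ae\|^2-h^2=\Big(1-\frac ar\Big)(\|y\|^2-s^2)+\frac ar(\|y-re\|^2-1)$$
shows that
$$\mathbb B\cap B(0,s')\subset B\big(ae,\sqrt{h^2+s'^2-s^2}\big)\qquad(s'\ge s).\tag{13}$$

**Step 2: small lunes.** Put $s_f=2\ell/\sqrt3\le s$. We claim that
$$n\mu(L(y'))=O(d^{-2})\tag{14}$$
if either $\|y'\|\le s_f$, or $\|y'\|\le s$ and $y'$ is within $3/d$ of some $y\in\Gamma$.

In the first case, $L(y')\subset B(y'/2,\ell)$. In the second case, (13) gives $L(y')\subset B(ae,h)\cap B(y,s+3/d)$. Every $z$ in this intersection satisfies
$$\|z-(1-\tau)ae-\tau y\|^2=(1-\tau)\|z-ae\|^2+\tau\|z-y\|^2-\tau(1-\tau)h^2\le\ell^2+O(1/d).$$
Since $n\ell^d\le d^{-2}$, (14) follows in both cases.

**Step 3: thickened spheres and the lower bound.** Let $E$ be a two-dimensional linear subspace containing $e$. For $v\in E$ and $\sigma\in[c,2]$, define
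$$\Sigma(v,\sigma)=\{v+w:\ w\perp E,\ \|w\|=\sigma\},$$
$$W(v,\sigma)=\{v'+w:\ v'\in E,\ \|v'-v\|\le d^{-2},\ w\perp E,\ \sigma-2/d\le\|w\|\le\sigma-1/d\}.$$
These sets have three properties.

- Every point of $W$ is within $3/d$ of $\Sigma$.
- If a ball with center in $E$ and radius at most $2$ contains $\Sigma$, then it contains $W$. Indeed, the squared distance to its center rises by at most $5d^{-2}$ within $E$, and falls by at least $\sigma/d$ within $E^\perp$.
- $\lambda(W)=\frac12d^{-3}\big[(\sigma-1/d)^{d-2}-(\sigma-2/d)^{d-2}\big]\ge cd^{-3}\sigma^d$.

Suppose $r\le r_+$, and take $Y=W(ae,h)$. Since $\Sigma(ae,h)\subset\Gamma$, we have $Y\subset\mathbb B\cap B(0,s)$, and (14) holds on $Y$. By (12), $n\mu(Y)\ge Dd^{-C}$. Lemma 1 gives $\deg p\ge Dd^{-C}/8$, except with probability $O(d^{-2})$.

The expected number of vertices with $r\in[r_-,r_+]$ for which this fails is $O(d^{-2}\log n)=o(1)$. By (1), some vertex has $r\in[r_-,r_+]$ w.h.p. This proves the lower bound.

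**Step 4: a shield for each distant candidate.** Return to a general $r\in[r_-,1]$. For a large constant $K$, put
$$m=s(\tfrac12-K\eta),\qquad s_+=\frac{s^2}{2m}=s+O(\eta).$$
Fix a candidate $x$ with $\|x\|\ge s_+$. Let $\theta=x/\|x\|$, $q=\langle\theta,e\rangle$ and $E=\operatorname{span}(e,\theta)$. Almost surely $|q|<1$.

By convexity $s\theta\in\mathbb B$, so $sq\ge\bar a$. Moreover, every $y$ with $\|y\|=s$ and $\langle y,\theta\rangle\ge m$ lies in $B(x,\|x\|)$, because $2\langle x,y\rangle\ge s^2$.

We construct $W=W(v,\sigma)$ such that

(i) $W\subset\mathbb B\cap B(0,s)\cap B(x,\|x\|)\subset L(x)$, and (14) holds on $W$;

(ii) $\sigma^2\ge\ell^2+cK\eta$, with $c$ independent of $K$;

(iii) $v$ is a convex combination of $s\theta$ and a point of the segment $[0,ae]$, with weight at least $1/2$ on the latter.

*Case 1: $mq\ge\bar a$.* The sphere $\Sigma(m\theta,\sqrt{s^2-m^2})$ lies in $\mathbb B\cap B(x,\|x\|)$. This set is convex and contains $0$, so it also contains the sphere scaled by $s_f/s$. Let $\Sigma(v,\sigma)$ be the scaled sphere. It lies in $B(0,s_f)$, so (i) follows from Steps 2 and 3. We have $v=s_f(\frac12-K\eta)\theta$ and $\sigma^2=s_f^2\big(1-(\frac12-K\eta)^2\big)$, which give (ii) and (iii).

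*Case 2: $mq<\bar a$.* Since $sq\ge\bar a$, we get $q>0$, $a=\bar a>0$ and $a/s\le q<a/m$. Put
$$t=\frac{(m-aq)_+}{1-q^2},\qquad v=t\theta+(a-tq)e.$$
Then $\langle v,e\rangle=a$, $\langle v,\theta\rangle\ge m$ and $\|v-ae\|=(m-aq)_+/\sqrt{1-q^2}$.

The derivative of $(m-aq)/\sqrt{1-q^2}$ in $q$ has the sign of $mq-a$, which is negative. Comparing with $q=a/s$ gives
$$\|v-ae\|\le\frac{ms-a^2}h=\frac{h^2\tau-Ks^2\eta}h\le h(\tau-K\eta).$$
So $\sigma^2:=h^2-\|v-ae\|^2$ satisfies (ii). We have $\Sigma(v,\sigma)\subset\Gamma\cap B(x,\|x\|)$, so (i) follows from Steps 2 and 3.

Finally, $aq>mq^2$ implies $t\le m\le s/2$. Also $ta/s\le tq\le a$. Hence
$$v=\frac ts\,(s\theta)+\Big(1-\frac ts\Big)a'e,\qquad a'=\frac{a-tq}{1-t/s}\in[0,a],$$
which is (iii).

In both cases, (ii) and Step 3 give $n\mu(W)\ge d^2$ once $K$ is large enough.

**Step 5: no single point prunes much of the shield.** Put
$$\zeta=\ell r_0/r,\qquad Z_0=\mathbb B\cap\big(B(0,\zeta)\cup B(ae,\zeta)\big).$$
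The set $Z_0$ depends only on $p$. Under $\lambda$, the variable $r^d$ is uniform on $[0,1]$. So the expected number of pairs of distinct data points $(p,z)$ with $r\ge r_-$ and $z\in Z_0$ is at most
$$2\Lambda^2(1-2\eta)^d\int_{1/(n\log n)}^1\frac{du}u=O(d^{-2}\log n)=o(1).\tag{15}$$

Let $F_z(y)=\|z-y\|^2-\|y\|^2$. This function is affine in $y$, and $z\in L(y)$ implies $F_z(y)\le0$. We have
$$a\le\frac{s^2}{2r}=\frac{\ell^2}{(1+\tau)r}\le\frac\zeta{1+\tau}.$$
So for $z\in\mathbb B\setminus Z_0$, we have $F_z\ge\zeta^2-a^2\ge c$ at $0$ and at $ae$, and hence on the whole segment $[0,ae]$.

Put $Z=Z_0\cup L(x)$. Suppose $z\in\mathbb B\setminus Z$ lies in the lune of some point of $W$. Then $\|z\|<\|x\|$ and $z\notin L(x)$, so $F_z(x)>0$. Since also $F_z(0)>0$, we get $F_z(s\theta)>0$. Now (iii) gives $F_z(v)\ge c/2$.

For $y=v'+w\in W$, the inequality $F_z(y)\le0$ therefore forces $\langle z,w\rangle\ge c/8$. Under $\lambda$, the direction of $w$ is uniform in $E^\perp$, and $\|z\|,\|w\|\le2$. By (11), condition (b) of Lemma 2 holds with $\chi=\Lambda^2e^{-c'd}$ for some $c'>0$.

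**Step 6: conclusion.** Condition (a) of Lemma 2 holds by (14). If $x$ is selected and $Z_0$ contains no candidate, then no sample in $W\cup Z$ is selected. By Lemma 2, this event has probability at most $e^{-1/(4\chi)}+e^{-d^2/4}\le n^{-3}$.

Take a union bound over the pairs $(p,x)$, and use (1) and (15). W.h.p. every vertex selects only candidates within its own distance $s_+$. By (12) and (13), the expected number of such candidates is at most $\Lambda n(h_0+O(\eta))^d\le Dd^C$. The Chernoff bound and a union bound over $p$ complete the proof. ∎

### B.2 Proof of Lemma 5

Constants depend on $\kappa_0$ and $\Lambda$ unless stated otherwise. We take $\omega_0$ small and then $n$ large.

Keep the origin at the center of $\mathbb B$. Condition on a vertex $p=re$, where $\|e\|=1$ and $r\in[r_-,1]$. Let $\rho,\tau$ be as in (6), and put
$$\delta=\frac1{\omega d}=\frac\omega{\log n}.$$

**Step 1: coordinates.** Write each point as
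$$x=(1-g_x)\big(\xi_xe+\sqrt{1-\xi_x^2}\,u_x\big),\qquad u_x\perp e,\quad\|u_x\|=1.$$
Under $\lambda$, the coordinates $g,\xi,u$ are independent. The vector $u$ is uniform, $\xi$ is a coordinate of a uniform unit vector, and $q=d\cdot g$ has density at most $e^{-q/2}$.

Call $x$ *regular* if $g_x\le3\omega^2$ and $|\xi_x|\le3\omega$. By (11), the irregular points have measure $O(n^{-3})$.

The inequality $\alpha\|x-z\|\le\|x-p\|$ is equivalent to $\langle u_x,u_z\rangle\ge T(x,z)$, where
$$T(x,z)=\frac{A-\xi_x\xi_z}{\sqrt{(1-\xi_x^2)(1-\xi_z^2)}},\qquad A=\frac{\|x\|^2+\|z\|^2-(1-\beta)(\|x\|^2+r^2-2r\|x\|\xi_x)}{2\|x\|\|z\|}.$$
At $g_x=g_z=0$ and $\xi_x=\xi_z=\rho$, we have $T=\tau$. On regular pairs $A=O(\omega)$. There the partial derivatives of $T$ are $1+O(\omega)$ in $\xi_x$, $O(\omega)$ in $\xi_z$, and $O(1)$ in $g_x$ and $g_z$. Therefore, for regular $x,z$,
$$T(x,z)=\tau+(1+O(\omega))(\xi_x-\rho)+O\big(\omega|\xi_z-\rho|+g_x+g_z\big).\tag{16}$$
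Similarly, the partial derivatives of $\|x-p\|^2/2$ in $\xi_x$ and $g_x$ are both $-1+O(\omega)$. So, for regular $x,z$,
$$\xi_z>\xi_x+2g_x\quad\Longrightarrow\quad\|z-p\|<\|x-p\|.\tag{17}$$

**Step 2: a layer with small lunes.** For a constant $j\ge1$, let
$$Y_j=\{y:\ g_y\le1/d,\ \ \rho+j\delta\le\xi_y\le\rho+(j+1)\delta\}.$$
Its points are regular for large $n$. The formula for the density of $\xi$ gives $n\mu(Y_j)\asymp D_r$, with constants depending on $j$.

Let $y\in Y_j$, and let $z\in L(y)$ be regular. Write $\xi_z=\rho+v\delta$ and $g_z=q/d=q\omega\delta$. By (17), $v\ge j-2\omega q$. By (16),
$$T(y,z)\ge\tau-C\omega\delta(|v|+q+1).$$
Given $v$ and $q$, Lemma 6(2) bounds the probability of $\langle u_y,u_z\rangle\ge T(y,z)$ by $CH(\tau)e^{C\omega(|v|+q)}$.

By log-concavity, the density of $v$ is at most $CH(\rho)e^{-b'v}$, where $b'=(d-3)\rho\delta/(1-\rho^2)\in[b/2,2]$. Since $nH(\rho)H(\tau)=1$,
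$$n\mu(L(y))\le O(n^{-2})+C\int_0^\infty\!\!\int_{j-2\omega q}^\infty e^{-q/2-b'v+C\omega(|v|+q)}\,dv\,dq\le O(n^{-2})+Ce^{-bj/4}.\tag{18}$$
For the last step, substitute $v=j-2\omega q+v'$. For small $\omega_0$, the exponent is then at most $-q/4-b(j+v')/4$. Neither $C$ nor $\omega_0$ depends on $j$.

Taking $j$ large and applying Lemma 1, we find for each $\epsilon>0$ a constant $c_\epsilon>0$ such that, for large $n$,
$$\Pr(\text{fewer than }c_\epsilon D_r\text{ candidates have empty lunes}\mid p)\le\epsilon.\tag{19}$$

For the upper bound, fix $j$ so that (18) is at most $1/8$, and put $Y=Y_j$. By (16),
$$T(y,z)\ge0.8\omega\qquad\text{for all }y\in Y\text{ and all regular }z.\tag{20}$$

**Step 3: shields.** For a large constant $C_1\ge2$, define the depth of $x$ by
$$k(x)=(\rho-\xi_x-C_1g_x)/\delta.$$
By Lemma 6(2), for $t\ge0$,
$$n\mu\{k\le t\}\le CD_re^{4t}\int_0^\infty e^{-q/2+4C_1\omega q}\,dq\le CD_re^{4t}.\tag{21}$$

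Call $x$ *far* if it is regular and $k(x)>0$. By (17), a far point is farther from $p$ than every point of $Y$. By (16) and the choice of $C_1$, there is a constant $C_2$ such that $T(x,y)\le\tau+(C_2-k(x)/2)\delta$ for all far $x$ and all $y\in Y$. For far $x$, put
$$\bar k=\min\{k(x),6\log\log n\},\qquad t_x=\tau+(C_2-\bar k/2)\delta,\qquad W_x=\{y\in Y:\langle u_y,u_x\rangle\ge t_x\}.$$
Then $W_x\subset L(x)$, and $t_x=\tau+o(\omega)\in[0.8\omega,2\omega]$. On this interval, $0.8\omega d\le-(\log H)'\le4\omega d$. So Lemma 6(1) gives
$$n\mu(W_x)\ge cD_rH(t_x)=cH(t_x)/H(\tau)\ge ce^{\bar k/3}.$$
Combining this with (21),
$$I:=n\int_{\text{far}}e^{-n\mu(W_x)/8}\,d\mu(x)\le CD_r\sum_{i\ge0}\exp\big(4i-ce^{i/3}\big)+ne^{-c\log^2n}\le C_3D_r\tag{22}$$
for a constant $C_3\ge1$.

**Step 4: overlaps.** Call $x,z$ *separated* if $|\langle u_x,u_z\rangle|\le3\omega$. Let $\mathcal G$ be the event that all candidates are regular and pairwise separated. By (11), $\Pr(\mathcal G^c\mid p)=O(n^{-2})$.

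Let $x$ be far, let $z$ be separated from $x$, and put $t'=0.8\omega$. The vector $t_xu_x+t'u_z$ has squared norm at most $(1+3\omega)(t_x^2+t'^2)$. For a uniform unit vector $u\perp e$, (11) therefore gives
$$\Pr\big(\langle u,u_x\rangle\ge t_x,\ \langle u,u_z\rangle\ge t'\big)\le\exp\left(-\frac{(d-1)(t_x^2+t'^2)}{2(1+3\omega)}\right)\le H(t_x)\,n^{-0.32+O(\omega)+o(1)}.$$
With Lemma 6(1), this yields
$$\mu\{y\in W_x:\langle u_y,u_z\rangle\ge0.8\omega\}\le n^{-1/4}\mu(W_x).\tag{23}$$

**Step 5: a high moment.** Let $M=\lceil2\log n\rceil$. Condition on $M$ of the candidates being far, pairwise separated points $x_1,\dots,x_M$. Put $W=\bigcup_iW_{x_i}$. By (23) and the Bonferroni inequality,
$$\mu(W)\ge(1-Mn^{-1/4})\sum_i\mu(W_{x_i})\ge\frac12\sum_i\mu(W_{x_i}).$$

Let $Z$ consist of the points that are irregular or are not separated from some $x_i$. Condition (a) of Lemma 2 holds because $W\subset Y$. By (20) and (23), condition (b) holds with $\chi=2n^{-1/4}$.

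Suppose that $\mathcal G$ holds and every $x_i$ is selected. Then none of the other $n-1-M$ samples lies in $Z$, and no sample in $W$ is selected. By Lemma 2, this has conditional probability at most
$$e^{-n^{1/4}/8}+\prod_{i=1}^Me^{-n\mu(W_{x_i})/8}.$$

Let $X$ be the number of selected far candidates. Summing over ordered $M$-tuples and using (22),
$$\mathbb E\big[X(X-1)\cdots(X-M+1)\,\mathbf 1_{\mathcal G}\mid p\big]\le n^Me^{-n^{1/4}/8}+I^M\le2(C_3D_r)^M.$$
By Markov's inequality, the event $\{X\ge3C_3D_r+M\}\cap\mathcal G$ has probability at most $2\cdot3^{-M}\le2n^{-2}$.

By (21) with $t=0$ and the Chernoff bound, at most $CD_r$ candidates have $k\le0$, except with probability $e^{-cD_r}$. Since $D_r\ge n^{0.4}$, we conclude that, uniformly in $r\in[r_-,1]$,
$$\Pr(\deg p>CD_r\mid p)=O(n^{-2}).\tag{24}$$

**Step 6: the maximum.** Take a union bound in (24), and use (1) and the monotonicity in (8). W.h.p.,
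$$\Delta\le CD_{r_{\min}}\le CD_{r_-}.$$

Fix $K\ge1$. By (8), $D_r\asymp D_{r_0}$ whenever $nr^d\in[1/K,K]$, with constants depending on $K$. By (1), $r_{\min}$ lies in this range except with probability $\Lambda/K+e^{-K/\Lambda}$.

The expected number of vertices whose norm lies in this range is at most $\Lambda K$. So the probability that the event in (19) occurs for one of them is at most $\Lambda K\epsilon$. Choosing $K$ large and then $\epsilon$ small proves $\Delta\asymp_{\mathbb P}D_{r_0}$. ∎
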